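\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\let\phi\varphi
\def\lif{\mathbin{\supset}}
\def\poss#1{\langle#1\rangle}
\def\Prop#1{[\![#1]\!]}
\def\Nat{\mathbb{N}}
\def\CK{\ensuremath{\mathbf{CK}}}
\def\VC{\ensuremath{\mathbf{VC}}}
\def\VCS{\ensuremath{\mathbf{VCS}}}
\def\IE{\ensuremath{\mathbf{IE}}}
\def\IET{\ensuremath{\mathbf{IE}^\top}}

\title{A Decidability Dichotomy for Conditional Logics with
  Import--Export and First-Degree Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Add to Chellas's \CK, with conditional-free antecedents, the
  Import--Export law and any set of axioms about unnested
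  conditionals. We show that the resulting logic is either locally
  finite, and then decidable if the set is finite, or undecidable in a
  fixed finite number of variables. If it contains Identity and modus
  ponens for unnested conditionals, then its conditional is material
  or it is undecidable. In particular, Import--Export together with
  the unnested laws of Lewis's or Stalnaker's conditional is
  undecidable. So is \CK{} with Import--Export in the full language,
  with or without Identity.
\end{abstract}

\section{Introduction}

\citet{Chellas1975} and \citet{Segerberg1989} read a conditional as a
modal formula $[\phi]\psi$ whose accessibility relation depends on the
antecedent. Their basic logic is \CK. \citet{Unterhuber2014} found
frame conditions for thirty further principles, and so obtained a
large lattice of extensions of~\CK. \citet{Zach2018} turned the
conditions for the logic \VC{} of \citet{Lewis1973} into tableau
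rules, and proposed the same method as a route to analytic calculi
for other logics in this lattice. One would like to know when any
method of this kind can end in a decision procedure. For finitely
many axioms without nested conditionals, a decision procedure always
exists \citep{Lewis1974}. The question therefore concerns the nested
principles, of which the best known is Import--Export:
\[
[\phi][\psi]\theta \equiv [\phi \land \psi]\theta.
\]

\citet{Gibbard1981} showed that Import--Export, Identity and modus
ponens for the conditional together make the conditional material
(see \citealt{Egre2020} for an exact statement).
\citet{McGee1985,McGee1989} responded by keeping Import--Export and
confining modus ponens to conditionals with conditional-free
consequents. The response suggests a general policy: choose whatever
laws seem right for unnested conditionals, and add Import--Export to
govern the nested ones.

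We determine the possible outcomes of this policy over \CK. We take
antecedents to be conditional-free and allow an arbitrary set of
first-degree axioms, whose variables range over conditional-free
formulas. The schema $[\top]\phi \equiv \phi$ may be added as well.
There are just two possibilities (Theorem~\ref{dichotomy}). In the
first, every formula is equivalent to one of degree at most two, and
the logic is decidable if the set of axioms is finite. In the second,
some finite-variable fragment is undecidable and the finite model
property fails. A condition we call rigidity separates the cases.

This yields a computational counterpart of Gibbard's theorem
(Theorem~\ref{gibbard}). If such a logic contains Identity and the
restricted modus ponens, then its conditional is material or it is
undecidable. No choice of further first-degree axioms avoids both
outcomes. In the full language, we deduce that \CK{} with
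Import--Export is undecidable, with or without Identity
(Theorem~\ref{full}). So the lattice of Unterhuber and Schurz
contains logics for which no calculus has a terminating proof search.
For finite sets of first-degree axioms and conditional-free
antecedents, we also show that either half of Import--Export alone is
harmless, and that in the presence of Identity one further nested
schema restores decidability.

The earlier results on decidability closest to ours are positive.
\citet{Friedman1994} determined the complexity of the
Lewis--Stalnaker logics. McGee's own semantics validates conditional
excluded middle for \emph{arbitrary} consequents. This is not a
first-degree axiom in our sense, and it allows nested consequents to
be eliminated. \citet{Holliday2017} reduce two information-state
semantics for conditionals to \textbf{K45}. \citet{Mandelkern2021}
obtains further collapse results from Import--Export and Identity,
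and \citet{Dorr2024} study a weakening of Import--Export that is
compatible with Stalnaker's logic. We know of no earlier
undecidability theorem for Import--Export.

That commuting modalities can encode grids is well known
\citep{Maddux1980,Hirsch2002,Gabelaia2005}, and Import--Export has the
same form as the law for composing quantifiers in polyadic algebras
\citep{Halmos1962}. Those undecidability results concern frames with
the Church--Rosser property, which we do not have. We instead
complete a single path to a grid, much as \citet{Knudstorp2025} does
using associativity. The main new step comes in
Section~\ref{sec-dichotomy}. The axioms are arbitrary, so they may
forbid any given way of marking tiles by propositional variables. We
build a grid that no first-degree formula can detect, starting from a
single failure of rigidity.

\section{Syntax and Semantics}

Formulas are built from propositional variables and $\bot$ by the
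Boolean connectives and $[\phi]\psi$. We write $\poss\phi\psi$ for
$\lnot[\phi]\lnot\psi$. The logic \CK{} is generated from the
tautologies and the schemata CM, CC, CN of Table~\ref{axioms} by
detachment for $\lif$ and replacement of provable equivalents in
antecedents and consequents. Adding Segerberg's S1--6 gives \VC.
Adding also $[\phi]\psi \lor [\phi]\lnot\psi$ gives \VCS, the logic of
\citet{Stalnaker1968}.

\begin{table}
  \begin{center}
    \begin{tabular}{l|l}
      \hline\hline
      CM, CC & $[\phi](\psi \land \theta) \equiv
               ([\phi]\psi \land [\phi]\theta)$\\
      CN & $[\phi]\top$\\
      \hline
      Im & $[\phi][\psi]\theta \lif [\phi \land \psi]\theta$\\
      Ex & $[\phi \land \psi]\theta \lif [\phi][\psi]\theta$\\
      \hline
      S1 (Identity) & $[\phi]\phi$\\
      S2 & $\poss\phi\psi \lif \poss\psi\top$\\
      S3, S4 & $[\top]\phi \equiv \phi$\\
      S5 & $[\phi \land \psi]\theta \lif [\phi](\psi \lif \theta)$\\
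      S6 & $\poss\phi\psi \lif ([\phi](\psi \lif \theta) \lif
           [\phi \land \psi]\theta)$\\
      \hline
    \end{tabular}
  \end{center}
  \caption{Axiom schemata}\label{axioms}
\end{table}

\begin{defn}
  The \emph{degree} of a formula is the depth to which conditionals
  are nested in it. A formula is \emph{factual} if it has degree~$0$,
  \emph{first-degree} if it has degree at most~$1$, and
  \emph{right-nested} if all antecedents in it are factual. A
  \emph{factual instance} of a formula results from substituting
  factual formulas for its variables.
\end{defn}

The letters $\alpha$, $\beta$ stand for factual formulas. From now on
formulas are right-nested, except in Theorem~\ref{full}.

\begin{defn}
  Let $\Phi$ be a set of first-degree formulas. $\IE(\Phi)$ is the
  least set of right-nested formulas which contains
  \begin{enumerate}
  \item all tautologies and all instances of CM, CC, CN, Im and Ex,
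  \item $[\alpha]\phi \equiv [\beta]\phi$ whenever $\alpha \equiv
    \beta$ is a tautology,
  \item all factual instances of members of $\Phi$,
  \end{enumerate}
  and is closed under detachment and the rule from $\phi \equiv \psi$
  to $[\alpha]\phi \equiv [\alpha]\psi$. $\IET(\Phi)$ has in addition
  all axioms $[\top]\phi \equiv \phi$. An \emph{Import--Export logic}
  is a logic $\Lambda$ given in one of these two ways. It is
  \emph{unital} if it is given in the second way, and \emph{finitely
  based} if $\Phi$ is finite.
\end{defn}

Each $[\alpha]$ is a normal modal operator in $\Lambda$, and $\Lambda$
is closed under factual instances. So if $\Lambda$ is consistent, its
factual theorems are just the tautologies.

Let $X$ be a finite set of variables. An \emph{$X$-formula} is one
whose variables are in $X$. Let $W = W_X$ be the set of truth-value
assignments to $X$, and $|\alpha| \subseteq W$ the set of those that
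satisfy~$\alpha$. We call $\Lambda$ \emph{locally finite} if for each
$X$ there are only finitely many $X$-formulas up to equivalence
in~$\Lambda$.

A \emph{Chellas model} has a relation $R_P$ for each set $P$ of
worlds, and evaluates $[\phi]$ along $R_{\Prop\phi}$, where
$\Prop\phi$ is the set of worlds at which $\phi$ is true. With factual
antecedents it is simpler to index the relations by sets of
assignments.

\begin{defn}
  A \emph{model over $X$} is a triple $\langle U, R, v\rangle$ with
  $v\colon U \to W$ and a relation $R_S$ on $U$ for each $S \subseteq
  W$. We write $R_S[x]$ for the set of successors of $x$, and $R_S[Y]$
  for the set of successors of members of~$Y$. Variables are evaluated
  at $x$ by $v(x)$, and $[\alpha]\phi$ is true at $x$ iff $\phi$ is
  true throughout $R_{|\alpha|}[x]$. The model is an \emph{IE-model}
  if it satisfies the \emph{product law}
  \[
  R_T[R_S[x]] = R_{S \cap T}[x] \qquad (x \in U,\ S, T \subseteq W).
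  \]
\end{defn}

\begin{defn}
  A \emph{type} over $X$ is a pair $(w, f)$ with $w \in W$ and
  $f\colon \wp(W) \to \wp(W)$. The type of a world $x$ is $(v(x),
  f_x)$, where $f_x(S) = v[R_S[x]]$. A type evaluates first-degree
  $X$-formulas: variables are evaluated by $w$, and $[\alpha]\beta$ is
  true iff $f(|\alpha|) \subseteq |\beta|$. It is \emph{admissible} if
  it makes true every $X$-formula that is a factual instance of a
  member of~$\Phi$.

  A \emph{$\Lambda$-model} is an IE-model in which every world has an
  admissible type and, if $\Lambda$ is unital, $R_W$ is the identity.
  $\Lambda$ has the \emph{finite model property} if each non-theorem
  fails in a finite $\Lambda$-model.
\end{defn}

A world and its type agree on first-degree formulas. Since $W$ is
finite, there are first-degree formulas $\chi_f$ and $\chi_\tau$ that
are true at $x$ iff $f_x = f$, and iff $x$ has type $\tau$,
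respectively.

The \emph{canonical model} over $X$ has as worlds the maximal
$\Lambda$-consistent sets of $X$-formulas. In it $v(x)$ makes true the
variables in $x$, and $y \in R_{|\alpha|}[x]$ iff $\phi \in y$
whenever $[\alpha]\phi \in x$.

\begin{prop}\label{complete}
  The $X$-formulas in $\Lambda$ are true throughout every
  $\Lambda$-model over $X$. The canonical model is a $\Lambda$-model,
  and the $X$-formulas true at its world $x$ are the members of~$x$.
\end{prop}

\begin{proof}
  In a derivation of an $X$-formula we may replace all other variables
  by $\bot$. Soundness is then routine. The truth lemma is that of
  normal multimodal logic \citep[\S4.2]{Blackburn2001}, and it implies
  that all types in the canonical model are admissible. Ex gives
  $R_T[R_S[x]] \subseteq R_{S \cap T}[x]$, and $[\top]\phi \equiv
  \phi$ makes $R_W$ the identity.

  For the remaining inclusion let $z \in R_{|\alpha \land \beta|}[x]$.
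  It suffices to show that $\{\phi \mid [\alpha]\phi \in x\} \cup
  \{\poss\beta\psi \mid \psi \in z\}$ is consistent. If it is not,
  then $\phi \lif [\beta]\lnot\psi$ is in $\Lambda$ for some $\phi$,
  $\psi$ with $[\alpha]\phi \in x$ and $\psi \in z$. Then
  $[\alpha][\beta]\lnot\psi \in x$, so $[\alpha \land \beta]\lnot\psi
  \in x$ by Im. Hence $\lnot\psi \in z$, a contradiction.
\end{proof}

The next fact is all we shall need to know about $\Phi$ in order to
prove undecidability. For any map $h\colon W_X \to W_{X'}$, the
\emph{image} of the type $(w, f)$ under $h$ is the type $(h(w), f')$
over $X'$ with $f'(S) = h[f(h^{-1}[S])]$.

\begin{prop}\label{image}
  Images of admissible types are admissible.
\end{prop}

\begin{proof}
  For each $p \in X'$ choose a factual $X$-formula $p^h$ with $|p^h| =
  h^{-1}[|p|]$, and extend this substitution to all $X'$-formulas.
  Then $|\alpha^h| = h^{-1}[|\alpha|]$ for factual $\alpha$. So a
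  first-degree $\phi$ is true in the image of $\tau$ iff $\phi^h$ is
  true in $\tau$. If $\phi$ is a factual instance of a member of
  $\Phi$, so is~$\phi^h$.
\end{proof}

\section{Rigid Logics}

\begin{defn}
  A type $(w, f)$ is \emph{reflexive} if $w \in f(W)$. The logic
  $\Lambda$ is \emph{rigid} if, for every finite $X$, any two worlds
  of $\Lambda$-models over $X$ that have the same reflexive type
  satisfy the same $X$-formulas.
\end{defn}

By Proposition~\ref{complete}, this says that no reflexive type occurs
twice in a canonical model. For an example, let $\Phi$ contain $[p]q
\equiv \lnot[p]\lnot q$. Then each $f_x(S)$ is a singleton. If $y \in
R_S[x]$, the product law gives $f_y(T) \subseteq f_x(S \cap T)$, so
equality holds and the type of $y$ is fixed by $S$ and the type
of~$x$. Sameness of type is thus a bisimulation, and $\Lambda$ is
rigid.

\begin{prop}\label{rigid}
  If $\Lambda$ is rigid, then it is locally finite and every formula
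  is equivalent in it to one of degree at most~$2$. Degree at most~$1$
  suffices if $\Lambda$ contains $[\top]p \lif p$.
\end{prop}

\begin{proof}
  Work in the canonical model over $X$, and let $K$ be the set of
  worlds of reflexive type. Each $z \in K$ is the only world of its
  type $\tau(z)$. We claim that for all $x$ and $S$,
  \[
  R_S[x] = R_S[K \cap R_W[x]].
  \]
  The inclusion from right to left follows from the product law. Let
  $y \in R_S[x]$ and $k > |W|$. Applying the product law $k$ times, we
  get
  \[
  x \mathrel{R_W} x_1 \mathrel{R_W} \dots \mathrel{R_W} x_k
  \mathrel{R_S} y.
  \]
  There are $i < j$ with $v(x_i) = v(x_j)$. Since $R_W$ is transitive,
  $x_j \in R_W[x_i]$, so $x_i \in K$. Also $x_i \in R_W[x]$ and $y \in
  R_S[x_i]$. This proves the claim.

  It follows that $[\alpha]\phi$ is equivalent to the conjunction of
  the formulas $[\top]\lnot\chi_{\tau(z)}$ for those $z \in K$ at
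  which $[\alpha]\phi$ is false. So every $X$-formula is equivalent to
  a Boolean combination of members of $X$ and the finitely many
  formulas $[\top]\lnot\chi_\tau$. If $\Lambda$ contains $[\top]p \lif
  p$, then all worlds are in $K$, and every $X$-formula is equivalent
  to a disjunction of formulas~$\chi_\tau$.
\end{proof}

\section{Grids}

Given a finite set of tiles with two binary relations $H$ and $V$, a
\emph{tiling} is a map $t$ from $\Nat^2$ to tiles such that always
$t(a, b) \mathrel H t(a+1, b)$ and $t(a, b) \mathrel V t(a, b+1)$. It
\emph{extends} the row $s = s_0 \dots s_m$ if $t(a, 0) = s_a$ for $a
\le m$. We use the following standard fact: \emph{there is a finite
set of tiles for which the set of rows that no tiling extends is
$\Sigma^0_1$-complete.} It comes from the row-by-row simulation of a
universal Turing machine (see \citealt{vanEmdeBoas1997}). The given
row holds the input, and ends with a tile that forces blanks to its
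right. Fix such a set of tiles, and number them $5, \dots, n$.

Let $q_1, \dots, q_4$ be variables and $R_i$ the relation that
interprets $[q_i]$. The product law makes these relations commute, but
it also makes them transitive. To count steps we therefore alternate
between $R_1$ and $R_2$ horizontally, and between $R_3$ and $R_4$
vertically. Put $1^* = 2$, $2^* = 1$, $3^* = 4$, $4^* = 3$.

Let $\delta, \pi_1, \dots, \pi_n$ be any formulas. Here $\delta$ will
mark the grid, $\pi_1, \dots, \pi_4$ will say which relation to use
next, and $\pi_5, \dots, \pi_n$ will mark the tiles. Write
$\Box_i\phi$ for $[q_i](\delta \lif \phi)$ and $\Diamond_i\phi$ for
$\poss{q_i}(\delta \land \phi)$. Let $\eta$ be the conjunction of the
following, for $i, j \le 4$ with $j \notin \{i, i^*\}$:
\begin{align}
  & \lnot\delta \lif [q_i]\lnot\delta, \tag{G1}\\
  & (\delta \land \pi_i) \lif \Diamond_i\pi_{i^*}, \tag{G2}\\
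  & (\delta \land \pi_i) \lif \Box_j\pi_i, \qquad
    (\delta \land \lnot\pi_i) \lif \Box_j\lnot\pi_i, \tag{G3}\\
  & \delta \lif (\pi_5 \lor \dots \lor \pi_n), \tag{G4}\\
  & (\delta \land \pi_i \land \pi_l) \lif
    \Box_i(\pi_{i^*} \lif \lnot\pi_{l'}). \tag{G5}
\end{align}
In (G5), $(l, l')$ ranges over the pairs of tiles not in $H$ if $i \le
2$, and over those not in $V$ if $i \ge 3$. For a row $s = s_0 \dots
s_m$, let $i(a)$ be $1$ for even $a$ and $2$ for odd $a$, and put
\begin{gather*}
  \rho_m = \pi_{i(m)} \land \pi_{s_m}, \qquad
  \rho_a = \pi_{i(a)} \land \pi_{s_a} \land
  \Diamond_{i(a)}\rho_{a+1} \quad (a < m),\\
  \Theta_s = \delta \land \pi_3 \land \rho_0 \land \eta \land
  \bigwedge_{\emptyset \neq J \subseteq \{1,2,3,4\}}
  \Bigl[\,\bigwedge_{i \in J} q_i\Bigr]\eta.
\end{gather*}

\begin{prop}\label{grid-sound}
  Whatever $\delta$ and the $\pi_l$ are, if $\Theta_s$ is true at a
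  world of an IE-model, then some tiling extends~$s$.
\end{prop}

\begin{proof}
  Let $\Theta_s$ be true at $r$, and let $D$ be the least set that
  contains $r$ and is closed under $R_1, \dots, R_4$. By the product
  law, $\eta$ is true throughout $D$. Write $x \to_i y$ if $x$ and $y$
  are members of $D$ satisfying $\delta$, $y \in R_i[x]$, $\pi_i$ is
  true at $x$, and $\pi_{i^*}$ is true at $y$. Call the step
  horizontal if $i \le 2$ and vertical otherwise.

  Suppose $x \to_i y \to_j z$ with $i \le 2 < j$. We claim that $x
  \to_j y' \to_i z$ for some $y'$. As $R_i$ and $R_j$ commute, there
  is a $y' \in R_j[x]$ with $z \in R_i[y']$. It is in $D$, and it
  satisfies $\delta$ by (G1). Now (G3) transfers $\pi_j$ from $y$ to
  $x$, $\pi_{j^*}$ from $z$ to $y'$, $\pi_i$ from $x$ to $y'$, and
  $\pi_{i^*}$ from $y$ to $z$. This proves the claim.

  Let $k \ge m$. By $\rho_0$ and (G2), there is a path of horizontal
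  steps $r = x_{0,0}, \dots, x_{k,0}$ with $\pi_{s_a}$ true at
  $x_{a,0}$ for $a \le m$. By (G3), $\pi_3$ is true at $x_{k,0}$. So
  by (G2) there is a path of vertical steps $x_{k,0}, \dots, x_{k,k}$.
  Fill in the square row by row, from right to left: the claim applied
  to $x_{a,b}$, $x_{a+1,b}$, $x_{a+1,b+1}$ provides $x_{a,b+1}$. By
  (G4), we can give each $(a, b)$ a tile $l$ with $\pi_l$ true at
  $x_{a,b}$, taking $s_a$ for $(a, 0)$ when $a \le m$. By (G5), these
  tiles respect $H$ and $V$. Since $k$ was arbitrary, K\"onig's lemma
  gives a tiling that extends~$s$.
\end{proof}

For $g \in \Nat^k$ and $J \subseteq \{1, \dots, k\}$, let $E_J[g]$ be
the set of tuples that agree with $g$ outside $J$. We write $E_i$ for
$E_{\{i\}}$. Note that $E_K[E_J[g]] = E_{J \cup K}[g]$. A tiling $t$
determines subsets $P_1, \dots, P_n$ of $\Nat^4$:
\begin{gather*}
  P_1 = \{g \mid g_1 = g_2\}, \qquad P_2 = \{g \mid g_1 = g_2 + 1\},\\
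  P_3 = \{g \mid g_3 = g_4\}, \qquad P_4 = \{g \mid g_3 = g_4 + 1\},\\
  P_l = \{g \mid t(g_1 + g_2, g_3 + g_4) = l\} \qquad (5 \le l \le n).
\end{gather*}

\begin{prop}\label{grid-model}
  Let $t$ extend $s$. Suppose an IE-model, or a Chellas model
  satisfying the product law, has sets of worlds $B$ and $O$ and a
  surjection $e\colon B \to \Nat^4$ such that for $i \le 4$, $l \le n$
  and $x \in B$:
  \begin{enumerate}
  \item $\delta$ is true on $B$ and false on $O$, and $R_i[O]
    \subseteq O$;
  \item $R_i[x] \subseteq B \cup O$ and $e[R_i[x] \cap B] = E_i[e(x)]$;
  \item $\pi_l$ is true at $x$ iff $e(x) \in P_l$.
  \end{enumerate}
  Then $\Theta_s$ is true at any $r \in B$ with $e(r) = (0,0,0,0)$.
\end{prop}

\begin{proof}
  By (1), $\eta$ is true on $O$. On $B$, (G1) and (G4) are immediate.
  (G3) holds because membership in $P_i$ depends only on coordinates
  $i$ and $i^*$. If $g \in P_i$, then $E_i[g] \cap P_{i^*}$ has
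  exactly one member, obtained by adding $1$ to $g_i$. This gives
  (G2), and since $t$ is a tiling that extends $s$, it also gives (G5)
  and the truth of $\rho_0$ at $r$. Clearly $\delta$ and $\pi_3$ are
  true at $r$. Finally, the relation for $\bigwedge_{i \in J} q_i$ is
  the composite of the $R_i$ with $i \in J$, so it leads from $r$ only
  to worlds in $B \cup O$.
\end{proof}

\section{The Dichotomy}\label{sec-dichotomy}

Suppose $\Lambda$ is not rigid. Fix $X$, with $W = W_X$ and canonical
model $\langle U, R, v\rangle$, and a reflexive type $\tau = (w_0, f)$
that belongs to two different worlds of $U$. Put
\[
Y = \{y \in U \mid f_y = f\}, \qquad O = R_W[Y] \setminus Y, \qquad
A = v[Y] \cap f(W).
\]
Then $w_0 \in A$, and $(a, f)$ is admissible for each $a \in A$. For a
world $c \in U$ of type $\tau$, put $Z = \{c\} \cup R_W[c]$. We have:
\begin{gather}
  R_W[O] \subseteq O, \qquad R_W[Z] \subseteq Z, \label{closed}\\
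  R_T[O \cup Z] \subseteq R_T[Y] \quad \text{for all } T \subseteq W,
  \label{below}\\
  A \cup v[O] = f(W), \qquad v[Z] \subseteq f(W). \label{values}
\end{gather}
For \eqref{closed}, suppose $y \mathrel{R_W} z \mathrel{R_W} z'$ with
$y \in Y$ and $z \in O$. The product law gives $z' \in R_W[y]$ and
$f_{z'}(T) \subseteq f_z(T) \subseteq f(T)$ for all $T$. So $z' \in Y$
would imply $z \in Y$, and hence $z' \in O$. The claim about $Z$ holds
because $R_W$ is transitive. For \eqref{below}, note that $O \cup Z
\subseteq Y \cup R_W[Y]$. For \eqref{values}, use that $f(W) =
v[R_W[Y]]$, that $R_W[Y] \subseteq Y \cup O$, and that $\tau$ is
reflexive.

Let $k \ge 0$, and extend $X$ to $X'$ by new variables $q_1, \dots,
q_k$. Write $W'$ for $W_{X'}$. Let $\iota\colon W \to W'$ extend each
assignment by making all the $q_i$ true. Let $u_i \in W'$ differ from
$\iota(w_0)$ just in making $q_i$ false. For $S \subseteq W'$ put
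\[
S^0 = \iota^{-1}[S], \qquad J(S) = \{i \mid u_i \notin S\}.
\]
Then $(S \cap T)^0 = S^0 \cap T^0$ and $J(S \cap T) = J(S) \cup J(T)$.
Also $|q_i|^0 = W$ and $J(|q_i|) = \{i\}$. In the next model the $q_i$
are true everywhere. Supposing $q_i$ has the same first-degree effect
as supposing $\top$, but it also frees a hidden coordinate.

\begin{defn}
  For $Q \subseteq \Nat^k$ and $c \in U$ of type $\tau$, the model
  $M(k, Q, c)$ over $X'$ has the \emph{old} worlds $y \in U$ and the
  \emph{new} worlds $(g, a) \in \Nat^k \times A$. Their assignments
  are $\iota(v(y))$ and $\iota(a)$. Its relations are given by
  $R'_S[y] = R_{S^0}[y]$ and
  \[
  R'_S[(g, a)] =
  \begin{cases}
    R_{S^0}[Y] & \text{if } S^0 \neq W,\\
    (E_{J(S)}[g] \times A) \cup O \cup Z(g, J(S)) & \text{if } S^0 = W,
  \end{cases}
  \]
  where $Z(g, J)$ is $Z$ if $E_J[g]$ meets $Q$, and is empty
  otherwise. If $\Lambda$ is unital, we then replace $R'_{W'}$ by the
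  identity.
\end{defn}

In the unital case $f(W) = A = \{w_0\}$ and $O = \emptyset$. So the
replacement affects only the successors of worlds $(g, w_0)$ with $g
\in Q$.

\begin{prop}\label{construction}
  $M(k, Q, c)$ is a $\Lambda$-model.
\end{prop}

\begin{proof}
  Consider first the model before the replacement. The product law
  holds at old worlds because it holds in the canonical model. At a
  new world $x = (g, a)$ there are three cases.
  \begin{enumerate}
  \item $S^0 \neq W$. Then $R'_T[R'_S[x]] = R_{T^0}[R_{S^0}[Y]] =
    R_{S^0 \cap T^0}[Y] = R'_{S \cap T}[x]$.
  \item $S^0 = W$ and $T^0 \neq W$. Then $R'_S[x]$ consists of new
    worlds, among them $x$, and members of $O \cup Z$. The
    $R'_T$-successors of each new world form the set $R_{T^0}[Y] =
    R'_{S \cap T}[x]$. By \eqref{below}, those of $O \cup Z$ lie in
    this set.
  \item $S^0 = T^0 = W$. Let $J = J(S)$ and $K = J(T)$. Since
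    $E_K[E_J[g]] = E_{J \cup K}[g]$, the $R'_T$-successors of $E_J[g]
    \times A$ form the set
    \[
    (E_{J \cup K}[g] \times A) \cup O \cup Z(g, J \cup K)
    = R'_{S \cap T}[x].
    \]
    By \eqref{closed}, those of $O$ lie in $O$, and those of $Z(g, J)$
    lie in $Z(g, J) \subseteq Z(g, J \cup K)$.
  \end{enumerate}
  The type of an old world is the image under $\iota$ of its type in
  the canonical model. The type of $(g, a)$ is the image under $\iota$
  of $(a, f)$. For $S^0 \neq W$ this holds because $v[R_{S^0}[Y]] =
  f(S^0)$, and for $S^0 = W$ it holds by \eqref{values}. So all types
  are admissible by Proposition~\ref{image}.

  In the unital case the replacement changes no type, as $f(W) = A =
  \{w_0\}$. Instances of the product law with $S = W'$ or $T = W'$
  become trivial, and the others do not mention~$R'_{W'}$.
\end{proof}

\begin{prop}\label{marker}
  There are a world $c \in U$ of type $\tau$ and an $X$-formula $\mu$
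  such that, in every model $M(k, Q, c)$, $\mu$ is true at $c$, false
  on $O$, and false at each $(g, a)$ with $g \notin Q$.
\end{prop}

\begin{proof}
  Let $S \subseteq W'$ be defined by a factual $X$-formula. Then $S^0$
  is the subset of $W$ defined by the same formula, and if $S^0 = W$,
  then $J(S) = \emptyset$. So old worlds satisfy the same $X$-formulas
  as in the canonical model. Moreover, if $g \notin Q$, then
  $R'_S[(g, a)]$ is $R_{S^0}[Y]$ when $S^0 \neq W$, and is $(\{g\}
  \times A) \cup O$ otherwise. Thus $U \cup (\{g\} \times A)$ is
  closed under the relations that interpret $X$-formulas. Up to
  isomorphism, these relations on it do not depend on $k$, $Q$, $c$ or
  $g$. So the set $\Gamma_a$ of $X$-formulas true at $(g, a)$, for $g
  \notin Q$, depends only on $a$. It contains $\chi_{(a, f)}$.

  Two different maximal consistent sets have type $\tau$. Let $c$ be
  one that differs from $\Gamma_{w_0}$, take $\phi \in c \setminus
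  \Gamma_{w_0}$, and let $\mu$ be $\phi \land \chi_\tau$. Then $\mu$
  is true at $c$ and is not in $\Gamma_{w_0}$. The conjunct
  $\chi_\tau$ excludes it from the other $\Gamma_a$ and makes it false
  on~$O$.
\end{proof}

\begin{thm}\label{dichotomy}
  Let $\Lambda$ be an Import--Export logic.
  \begin{enumerate}
  \item If $\Lambda$ is rigid, it is locally finite, has the finite
    model property, and reduces every formula to degree at most~$2$.
    If it is also finitely based, it is decidable.
  \item If $\Lambda$ is not rigid, it lacks the finite model property.
    Moreover, there is a finite set $X'$ of variables such that, for
    every set $L$ with $\IE(\emptyset) \subseteq L \subseteq \Lambda$,
    the set of $X'$-formulas in $L$ is $\Sigma^0_1$-hard.
  \end{enumerate}
\end{thm}

\begin{proof}
  (1) Apply Proposition~\ref{rigid}. Local finiteness makes the
  canonical models finite. If $\Phi$ is finite, the theorems can be
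  enumerated. So can the finite $\Lambda$-models, since only finitely
  many factual instances need to be checked over each $X$. Hence the
  non-theorems can be enumerated too.

  (2) Keep the notation of this section, and take $c$ and $\mu$ from
  Proposition~\ref{marker}. Let $k = 4 + n$, and form $\Theta_s$ from
  \[
  \delta = \chi_f, \qquad \pi_l = \poss{q_{4+l}}\mu \quad
  (1 \le l \le n).
  \]
  These formulas and $X'$ are independent of $s$, so $\Theta_s$ is
  computable from $s$. If no tiling extends $s$, then $\lnot\Theta_s
  \in \IE(\emptyset)$ by Propositions \ref{grid-sound}
  and~\ref{complete}.

  Suppose a tiling extends $s$, and let $P_1, \dots, P_n$ be its sets.
  Put
  \[
  Q = \{g \in \Nat^k \mid \text{for some $l \ge 1$, $g_{4+l} \neq 0$
    and $(g_1, \dots, g_4) \in P_l$}\}.
  \]
  In $M(k, Q, c)$, let $B$ be the set of new worlds $(g, a)$ with $g_5
  = \dots = g_k = 0$, and let $e(g, a) = (g_1, \dots, g_4)$. We check
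  the three conditions of Proposition~\ref{grid-model}.

  The first follows from the types of the worlds and from
  \eqref{closed}. For the others, let $(g, a) \in B$. If $i \le 4$,
  then $E_i[g]$ misses $Q$. So the $q_i$-successors of $(g, a)$ form
  the set $(E_i[g] \times A) \cup O$, which gives the second
  condition. Next, $E_{4+l}[g]$ meets $Q$ iff $e(g, a) \in P_l$. If it
  does, $c$ is a $q_{4+l}$-successor of $(g, a)$, and $\pi_l$ is true.
  If it does not, every $q_{4+l}$-successor is in $O$ or is some $(g',
  a')$ with $g' \notin Q$, and $\pi_l$ is false. This gives the third
  condition.

  So $\Theta_s$ is true somewhere in $M(k, Q, c)$, and $\lnot\Theta_s
  \notin \Lambda$ by Proposition~\ref{construction}. Hence
  $\lnot\Theta_s \in L$ iff no tiling extends~$s$.

  Finally, the rows $s$ for which $\Theta_s$ has a finite IE-model
  form a recursively enumerable subset of the set of extendable rows.
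  The latter set is not recursively enumerable. So some non-theorem
  $\lnot\Theta_s$ has no finite countermodel.
\end{proof}

\begin{cor}
  For finitely based Import--Export logics, decidability, the finite
  model property, local finiteness and rigidity are equivalent. The
  undecidable ones are $\Sigma^0_1$-complete.
\end{cor}

\section{Import--Export over \VC{} and \CK}

Identify the two assignments to a single variable with $0$ and $1$.
For $C = \{0\}$ and $C = \{0, 1\}$, let $\sigma_C$ be the type $(0,
f)$ with $f(\{0, 1\}) = C$ and $f(S) = S$ for the other $S$. The first
is the type of world $0$ in a Stalnaker model with two mutually
accessible worlds $0$ and $1$. The second is its type when the
conditional is read as strict implication.

\begin{prop}\label{test}
  Suppose $\sigma_C$ is admissible, where $C = \{0\}$ if $\Lambda$ is
  unital. Then $\Lambda$ is not rigid.
\end{prop}

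\begin{proof}
  Let $W$ be the set of assignments to two variables, and regard $\{0,
  1\}$ as a proper subset of it. Let $M$ have worlds $c_u$ for $u \in
  C$ and $d_0$, $d_1$, each with its subscript as its assignment. Let
  $R_S[d_u]$ be $\{d_u\}$ if $u \in S$ and empty otherwise, and let
  \[
  R_S[c_u] =
  \begin{cases}
    \{c_{u'} \mid u' \in C\} & \text{if } \{0, 1\} \subseteq S,\\
    \{d_{u'} \mid u' \in S \cap \{0, 1\}\} & \text{otherwise.}
  \end{cases}
  \]
  Obtain $M^+$ by adding $d_0$ to $R_S[c_u]$ whenever $\{0, 1\}
  \subseteq S \neq W$.

  Both models satisfy the product law. This is clear at $d_u$. At
  $c_u$, if $\{0, 1\} \not\subseteq S \cap T$, both sides are
  $\{d_{u'} \mid u' \in S \cap T \cap \{0, 1\}\}$. Otherwise both
  sides consist of the $c_{u'}$, together with $d_0$ if the model is
  $M^+$ and $S \cap T \neq W$.

  In both models, the type of $c_0$ is the image of $\sigma_C$ under
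  the inclusion into $W$. That of $c_1$, if it exists, is the image
  under the map that exchanges $0$ and $1$. That of $d_u$ is the image
  under the constant map with value $u$. If $C = \{0\}$, then $R_W$ is
  the identity. So both are $\Lambda$-models, and $c_0$ has the same
  reflexive type in them. But if $|\alpha| = \{0, 1\}$ and $|\beta| =
  \{1\}$, then $\poss\alpha[\beta]\bot$ is true at $c_0$ in $M^+$ and
  false there in~$M$.
\end{proof}

\begin{thm}\label{gibbard}
  Let $\Lambda$ be an Import--Export logic that contains $[p]p$ and
  $[p]q \lif (p \lif q)$. Then either $\Lambda$ contains every formula
  $[\alpha]\phi \equiv (\alpha \lif \phi)$, or it is undecidable and
  lacks the finite model property.
\end{thm}

\begin{proof}
  If $(p \lif q) \lif [p]q$ is in $\Lambda$, then by induction every
  formula is equivalent to a factual one, and the first alternative
  follows.

  Otherwise, the canonical model over $\{p, q\}$ has a world $x$ at
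  which $p \lif q$ is true, and a $y \in R_{|p|}[x]$ at which $q$ is
  false. The two assumed theorems say that for every world $z$ and
  every $S$,
  \[
  S \cap \{v(z)\} \subseteq f_z(S) \subseteq S.
  \]
  So $u = v(y)$ is in $|p|$, and therefore $u \neq v(x)$. Also $u \in
  f_y(\{u\})$, so the product law gives $u \in f_x(|p| \cap \{u\}) =
  f_x(\{u\})$. Let $h$ send $u$ to $1$ and all other assignments
  to~$0$. The image $(0, f')$ of the type of $x$ under $h$ has
  $f'(\emptyset) = \emptyset$, $f'(\{0\}) = \{0\}$, $f'(\{1\}) =
  \{1\}$ and $0 \in f'(\{0, 1\})$. If $\Lambda$ is unital, then
  $f'(\{0, 1\}) = \{0\}$. By Propositions \ref{image} and~\ref{test},
  $\Lambda$ is not rigid, and Theorem~\ref{dichotomy} applies.
\end{proof}

\begin{cor}\label{lewis}
  If $\Phi$ is any set of first-degree theorems of \VCS, then
  $\IE(\Phi)$ and $\IET(\Phi)$ are not rigid, and so are undecidable.
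\end{cor}

\begin{proof}
  Factual instances of members of $\Phi$ hold in the two-world
  Stalnaker model. So $\sigma_{\{0\}}$ is admissible.
\end{proof}

This covers the first-degree laws of Lewis's \textbf{V}, \textbf{VW}
and \VC, and of all weaker logics. We now return to the full language,
with arbitrary antecedents and unrestricted schemata.

\begin{thm}\label{full}
  Let $L$ be a set of formulas of the full language that includes
  $\CK + \mathrm{Im} + \mathrm{Ex}$. Then $L$ is undecidable if it is
  included in the extension of that logic by
  \begin{enumerate}
  \item the schemata S1, S3, S4 and the first-degree theorems of \VCS,
    the latter taken as single axioms and not as schemata; or by
  \item the schemata S2, S3, S4, S5.
  \end{enumerate}
\end{thm}

\begin{proof}
  (1) Let $\Lambda = \IET(\Phi)$, where $\Phi$ is the set of
  first-degree theorems of \VCS. The right-nested part of $L$ includes
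  $\IE(\emptyset)$. By Corollary~\ref{lewis} and
  Theorem~\ref{dichotomy}(2), it suffices to show that it is included
  in~$\Lambda$.

  A right-nested $\phi \notin \Lambda$ fails in a canonical model
  $\langle U, R, v\rangle$ over some $X$. Since $\Lambda$ is
  consistent, $v$ is onto $W$. For $P \subseteq U$ let $P^\circ = \{w
  \in W \mid v^{-1}[\{w\}] \subseteq P\}$. Define a Chellas model on
  $U$ by $R'_P = R_{P^\circ}$, making the variables outside $X$ false.
  For factual $X$-formulas we have $\Prop\alpha^\circ = |\alpha|$, so
  right-nested $X$-formulas keep their truth values. Thus $\phi$ fails
  somewhere, and all members of $\Phi$ hold everywhere. Im and Ex hold
  because $(P \cap P')^\circ = P^\circ \cap (P')^\circ$, and S3 and S4
  hold because $U^\circ = W$. If $y \in R'_P[x]$, then $v(y) \in
  P^\circ$, since $[p]p \in \Phi$. So $y \in P$, and S1 holds. The
  rules of \CK{} preserve truth at all worlds of a Chellas model.
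  Hence $\phi \notin L$.

  (2) Form $\Theta_s$ with $\delta = \top$ and with new variables as
  the $\pi_l$. If no tiling extends $s$, then $\lnot\Theta_s \in
  \IE(\emptyset) \subseteq L$. If one does, choose four distinct
  points $z_1, \dots, z_4$ of $U = \Nat^4$, and let $R_P = E_{J(P)}$,
  where $J(P) = \{i \mid z_i \notin P\}$. The product law holds, $R_U$
  is the identity, each $R_P$ is reflexive, and $R_P \subseteq R_{P
    \cap P'}$. So Im, Ex and S2--5 are valid. Make $q_i$ false just at
  $z_i$, and $\pi_l$ true just on $P_l$. Proposition~\ref{grid-model},
  with $B = U$, $O = \emptyset$ and $e$ the identity, shows that
  $\lnot\Theta_s \notin L$.
\end{proof}

S4 and S5 yield unrestricted modus ponens, $[\phi]\psi \lif (\phi \lif
\psi)$. So over \CK{} with Import--Export, Identity gives an
undecidable logic and so does modus ponens, although by Gibbard's
theorem the two together give classical logic.

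\section{Tableaux and Decidable Variants}

The two halves of the product law are conditions of the kind that
\citet{Zach2018} converts into tableau rules. Let $\Phi$ be finite.
Let $\Phi_X$ be the finite set of its factual instances obtained by
using one factual $X$-formula for each subset of $W$. We use the
tableaux of \citet{Priest2008}, with prefixed formulas $i : \phi$, but
we write the accessibility statements as $i \mathrel S j$ with $S
\subseteq W$. Besides the propositional rules, there are these:
\begin{gather*}
  \frac{i : [\alpha]\phi \qquad i \mathrel{|\alpha|} j}{j : \phi}\;\Box
  \qquad
  \frac{i : \lnot[\alpha]\phi}
       {i \mathrel{|\alpha|} j,\ \ j : \lnot\phi}\;\lnot\Box
  \qquad
  \frac{}{i : \psi}\;\mathrm{ax}\\[1ex]
  \frac{i \mathrel S j \qquad j \mathrel T k}
       {i \mathrel{(S \cap T)} k}\;\mathrm{ex}
  \qquad
  \frac{i \mathrel{(S \cap T)} k}
       {i \mathrel S j,\ \ j \mathrel T k}\;\mathrm{im}
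\end{gather*}
None of them branches. In $\lnot\Box$ and im, $j$ is new. In ax, $i$
is on the branch and $\psi \in \Phi_X$. There is no cut rule.

\begin{prop}
  Let $\Phi$ be finite. An $X$-formula $\phi$ is in $\IE(\Phi)$ iff $1
  : \lnot\phi$ has a closed tableau. If $\IE(\Phi)$ is not rigid, no
  computable function of $\phi$ bounds the number of prefixes needed
  on a branch of such a tableau.
\end{prop}

\begin{proof}
  The rules are sound by the product law. If no tableau closes, a fair
  application of the rules produces an open branch that is closed
  under all of them. As in Priest's proof, take its prefixes as
  worlds, and read off $v$ and the $R_S$. By induction, $\psi$ is true
  at $i$ whenever $i : \psi$ is on the branch. The rules ex and im
  give the product law, and ax makes all types admissible. So $\phi
  \notin \IE(\Phi)$.

  Only subformulas of $\phi$ and of members of $\Phi_X$, and their
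  negations, occur in a tableau. With a bounded number of prefixes
  there are therefore only finitely many tableaux without redundant
  steps, up to renaming. A computable bound would thus contradict
  Theorem~\ref{dichotomy}(2).
\end{proof}

So these calculi are complete without cut, but in general no
loop check can make them terminate. Decidability can be recovered
either by removing an axiom or by adding one.

\begin{prop}
  Let $\Phi$ be finite. If Im or Ex is omitted from the definition of
  $\IE(\Phi)$ or $\IET(\Phi)$, the resulting logic is decidable.
\end{prop}

\begin{proof}
  Proposition~\ref{complete} holds with the corresponding half of the
  product law. Fix one factual formula for each $S \subseteq W$, and
  write it as $S$. We may assume that the given $X$-formula $\phi$ has
  only these as antecedents. Let $\Sigma$ be the least set that
  contains $\phi$, the members of $X$ and all $[S]T$, is closed under
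  subformulas, and contains each $[T]\psi$ when it contains some
  $[S]\psi$. It is finite. Any filtration of the canonical model
  through $\Sigma$ \citep[\S2.3]{Blackburn2001} preserves the truth
  values of members of $\Sigma$, and hence preserves types. It
  suffices to find one that also preserves the frame conditions, for
  then each non-theorem has a countermodel with at most $2^{|\Sigma|}$
  worlds.

  If Ex is omitted, take the least filtration. Each of its edges comes
  from an edge of the canonical model, and inherits the intermediate
  worlds required by Im. If $R_W$ was the identity, it remains so.

  If Im is omitted, relate the classes of $x$ and $y$ by $R_S$ iff,
  for all $[T]\psi \in \Sigma$,
  \[
  [S]\psi \in x \Rightarrow \psi \in y \qquad\text{and}\qquad
  [S \cap T]\psi \in x \Rightarrow [T]\psi \in y.
  \]
  This is a filtration by Ex. Suppose it relates $x$ to $y$ by $R_S$
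  and $y$ to $z$ by $R_{S'}$. Then $[S \cap S']\psi \in x$ gives
  $[S']\psi \in y$, and so $\psi \in z$. Likewise $[S \cap S' \cap
  T]\psi \in x$ gives $[S' \cap T]\psi \in y$, and so $[T]\psi \in z$.
  Hence it relates $x$ to $z$ by $R_{S \cap S'}$. In the unital case,
  use the identity for $R_W$. This is the least filtration of $R_W$,
  and it makes trivial the instances of the condition that
  mention~$W$.
\end{proof}

In the models of Section~\ref{sec-dichotomy}, supposing $q_i$ can have
an effect even when $\lnot q_i$ is already excluded. The following
nested schema forbids this:
\[
[\lnot\alpha]\bot \lif ([\alpha]\phi \equiv \phi). \tag{Vac}
\]

\begin{prop}
  If $[p]p \in \Phi$, the logic obtained by adding all instances of
  Vac to the axioms of $\IE(\Phi)$ is locally finite. It is decidable
  if $\Phi$ is finite.
\end{prop}

\begin{proof}
  Vac is valid in any model in which $R_{W \setminus S}[x] =
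  \emptyset$ implies $R_S[x] = \{x\}$, and the canonical model over
  $X$ has this property. In that model let $D(x) = \{T \mid R_T[x]
  \neq \emptyset\}$. Suppose $y \in R_S[x]$. Then $D(y) \subseteq
  D(x)$, because the relations commute. Also $W \setminus S \notin
  D(y)$, because $R_\emptyset$ is empty by $[p]p$. So $D(y)$ is a
  proper subset of $D(x)$ whenever $W \setminus S \in D(x)$.

  By induction on formulas, a world $x$ is determined by $v(x)$,
  $D(x)$, and the sets $R_S[x]$ with $W \setminus S \in D(x)$. By
  induction on the size of $D(x)$, there are then only finitely many
  worlds. Decidability follows as in Theorem~\ref{dichotomy}(1).
\end{proof}

Vac does not bring back Gibbard's collapse. The model $M$ in the proof
of Proposition~\ref{test}, with $C = \{0\}$, satisfies Vac and all
first-degree theorems of \VCS, and its conditional is not material.

\section{Conclusion}

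Import--Export removes a nested conditional when it is the whole of a
consequent, but not when it is negated or disjoined there. With
factual antecedents, either the first-degree axioms make up for this
and bound the degree of all formulas, or the remaining freedom
suffices to simulate a Turing machine. Given Identity and modus ponens
for unnested conditionals, only the material conditional falls on the
first side. A decidable non-material extension of these principles
over \CK{} must therefore say something further about nested
conditionals, as McGee's theory does and as Vac does.

Two questions remain open. We do not know whether rigidity can be
decided from an arbitrary finite $\Phi$. When $\Phi$ contains the two
formulas of Theorem~\ref{gibbard} it can, since by the proof of that
theorem one need only check the types $\sigma_C$. And we have not
classified the whole lattice of Unterhuber and Schurz, in which the
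axioms have unrestricted instances. Theorem~\ref{full} identifies two
intervals of undecidable logics, and the search for terminating
Chellas--Segerberg calculi has to take place outside them.

\begin{thebibliography}{99}

\bibitem[Blackburn et~al.(2001)]{Blackburn2001}
Patrick Blackburn, Maarten de Rijke, and Yde Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem[Chellas(1975)]{Chellas1975}
Brian F. Chellas. Basic conditional logic.
\emph{Journal of Philosophical Logic}, 4:133--153, 1975.

\bibitem[Dorr and Mandelkern(2024)]{Dorr2024}
Cian Dorr and Matthew Mandelkern. Sequence and consequence.
arXiv:2411.16994, 2024.

\bibitem[\'Egr\'e et~al.(2020)]{Egre2020}
Paul \'Egr\'e, Lorenzo Rossi, and Jan Sprenger. Gibbardian collapse
and trivalent conditionals. arXiv:2006.08746, 2020.

\bibitem[Friedman and Halpern(1994)]{Friedman1994}
Nir Friedman and Joseph Y. Halpern. On the complexity of conditional
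logics. In \emph{Proceedings of KR 1994}, pages 202--213, 1994.

\bibitem[Gabelaia et~al.(2005)]{Gabelaia2005}
David Gabelaia, Agi Kurucz, Frank Wolter, and Michael Zakharyaschev.
Products of `transitive' modal logics.
\emph{Journal of Symbolic Logic}, 70:993--1021, 2005.

\bibitem[Gibbard(1981)]{Gibbard1981}
Allan Gibbard. Two recent theories of conditionals. In W.~L. Harper,
R.~Stalnaker, and G.~Pearce, editors, \emph{Ifs}, pages 211--247.
Reidel, 1981.

\bibitem[Halmos(1962)]{Halmos1962}
Paul R. Halmos. \emph{Algebraic Logic}. Chelsea, 1962.

\bibitem[Hirsch et~al.(2002)]{Hirsch2002}
Robin Hirsch, Ian Hodkinson, and Agi Kurucz. On modal logics between
$\mathbf{K} \times \mathbf{K} \times \mathbf{K}$ and
$\mathbf{S5} \times \mathbf{S5} \times \mathbf{S5}$.
\emph{Journal of Symbolic Logic}, 67:221--234, 2002.

\bibitem[Holliday and Icard(2017)]{Holliday2017}
Wesley H. Holliday and Thomas F. Icard, III. Indicative conditionals
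and dynamic epistemic logic. In \emph{TARK 2017}, EPTCS 251, pages
337--351, 2017.

\bibitem[Knudstorp(2025)]{Knudstorp2025}
S{\o}ren Brinck Knudstorp. Diamonds and dominoes: Impossibility
results for associative modal logics. arXiv:2506.16366, 2025.

\bibitem[Lewis(1973)]{Lewis1973}
David Lewis. \emph{Counterfactuals}. Blackwell, 1973.

\bibitem[Lewis(1974)]{Lewis1974}
David Lewis. Intensional logics without iterative axioms.
\emph{Journal of Philosophical Logic}, 3:457--466, 1974.

\bibitem[Maddux(1980)]{Maddux1980}
Roger Maddux. The equational theory of $\mathrm{CA}_3$ is undecidable.
\emph{Journal of Symbolic Logic}, 45:311--316, 1980.

\bibitem[Mandelkern(2021)]{Mandelkern2021}
Matthew Mandelkern. If $p$, then $p$!
\emph{Journal of Philosophy}, 118:645--679, 2021.

\bibitem[McGee(1985)]{McGee1985}
Vann McGee. A counterexample to modus ponens.
\emph{Journal of Philosophy}, 82:462--471, 1985.

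\bibitem[McGee(1989)]{McGee1989}
Vann McGee. Conditional probabilities and compounds of conditionals.
\emph{Philosophical Review}, 98:485--541, 1989.

\bibitem[Priest(2008)]{Priest2008}
Graham Priest. \emph{An Introduction to Non-Classical Logic}.
Cambridge University Press, 2nd edition, 2008.

\bibitem[Segerberg(1989)]{Segerberg1989}
Krister Segerberg. Notes on conditional logic.
\emph{Studia Logica}, 48:157--168, 1989.

\bibitem[Stalnaker(1968)]{Stalnaker1968}
Robert Stalnaker. A theory of conditionals. In N.~Rescher, editor,
\emph{Studies in Logical Theory}, pages 98--112. Blackwell, 1968.

\bibitem[Unterhuber and Schurz(2014)]{Unterhuber2014}
Matthias Unterhuber and Gerhard Schurz. Completeness and
correspondence in Chellas--Segerberg semantics.
\emph{Studia Logica}, 102:891--911, 2014.

\bibitem[van Emde Boas(1997)]{vanEmdeBoas1997}
Peter van Emde Boas. The convenience of tilings. In A.~Sorbi, editor,
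\emph{Complexity, Logic, and Recursion Theory}, pages 331--363.
Marcel Dekker, 1997.

\bibitem[Zach(2018)]{Zach2018}
Richard Zach. Non-analytic tableaux for Chellas's conditional logic
\CK{} and Lewis's logic of counterfactuals \VC.
\emph{Australasian Journal of Logic}, 15(3), 2018. arXiv:1805.09446.

\end{thebibliography}

\end{document}
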